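# Inexact Restoration versus Feasible Methods: A Sharp Threshold for Problems with an Exact Strongly Convex Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact-Restoration methods rest on the belief that it pays to evaluate the objective away from a curved feasible set. We determine when this is unavoidable for problems with an exact convex relaxation whose smooth part is strongly convex, with condition number $\kappa$. The feasible set $F$ is known, and only evaluations of the objective are counted. If these are confined to a set $Q\supset F$, the complexity is governed by a geometric index $\nu(F,Q)\in[0,1]$. When $\nu<2\sqrt\kappa/(\kappa-1)$, a restoration algorithm converges linearly, at a rate independent of the dimension. When $\nu>2\sqrt\kappa/(\kappa-1)$, every method, even a randomized one, needs exponentially many evaluations on Cartesian powers of $(F,Q)$. For feasible methods on powers of any noncontractible closed set, the transition occurs at $\kappa=3+2\sqrt2$. We also find the worst-case critical tolerance for infeasibility in terms of curvature and distance to the solution. On spheres of high dimension, with $\kappa>3+2\sqrt2$ and a bounded multiplier, feasible methods need $\Theta(\varepsilon^{-2})$ evaluations to find an $\varepsilon$-KKT point, whereas inexact restoration needs $O(\log(1/\varepsilon))$.

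**Key Words:** Nonlinear Programming, Inexact Restoration, feasible methods, evaluation complexity, lower bounds.

## 1 Introduction

Feasible methods, such as gradient projection [3] and the methods of Riemannian optimization, evaluate the objective only at points that satisfy the constraints. Inexact-Restoration (IR) methods [1, 2] drop this requirement. Martínez [1] motivates them by arguing that feasible methods are slow on strongly curved sets far from the solution. He recommends a large initial tolerance for infeasibility and warns against "over-restoring".

This argument concerns the step lengths of particular algorithms. It leaves open whether a better feasible method could remove the difficulty, and how large the tolerance has to be. The usual complexity bounds do not decide the matter. Under their respective regularity assumptions, both Riemannian gradient methods [4] and IR methods [5] reach approximate stationarity in $O(\varepsilon^{-2})$ iterations.

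We answer both questions for problems with an exact strongly convex relaxation. These include problems with a smooth, strongly convex Lagrangian and a sufficiently accurate multiplier estimate. The constraints are known and may be used at no cost. A method that can evaluate the objective anywhere solves such a problem with $O(\sqrt\kappa\log(1/\varepsilon))$ evaluations, so any further difficulty is due to the restriction on the evaluation points. Put $b=2\sqrt\kappa/(\kappa-1)$. The results are the following.

1. **A threshold for every closed set** (Theorem 5.1). Let evaluations be confined to $Q\supset F$, and let $\nu$ be the supremum of $\operatorname{dist}(\mathbb EX,Q)/\sqrt{\operatorname{Var}X}$ over random points $X$ of $F$. If $\nu<b$, one linear rate is attainable on all the powers $(F^N,Q^N)$. If $\nu>b$, the number of evaluations grows exponentially with $N$. Thus, on powers of $F$, feasible methods are efficient for every $\kappa$ if and only if $F$ is convex.

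2. **The critical tolerance** (Theorem 5.2). Consider sets of reach (radius of curvature) at least $\rho$, and an initial point within distance $D\le\rho$ of the solution. In the worst case over such sets, the tolerance that separates linear convergence from exponential cost is $\rho-\sqrt{\rho^2-D^2}-bD$.

3. **Stationary points** (Theorem 6.1). The obstruction also affects local optimization. On a sphere of high dimension, with a bounded multiplier, an $\varepsilon$-KKT point costs $O(\log(1/\varepsilon))$ evaluations above the critical tolerance and $\Theta(\varepsilon^{-2})$ below it.

4. **The number of infeasible evaluations** (Theorem 6.2). For large $\kappa$ and high dimension, locating the solution requires on the order of $\sqrt\kappa$ evaluations deep inside the sphere, even if exponentially many are allowed elsewhere.

The closest earlier results concern projected gradient iterations on nonconvex sets. The standard estimate loses a factor 2 in the projection (see [8]). When the unconstrained minimizer is feasible, it gives convergence on an arbitrary closed set for $\kappa<3$. Finer conditions, based on concavity coefficients, are given in [9, 10] for projection and thresholding iterations. Our algorithm reaches $\kappa<3+2\sqrt2$ with one projection and one gradient per iteration, and our lower bounds apply to all algorithms. The lower bounds in [6] come from intrinsic curvature, and those in [7] also charge for access to the feasible set. Neither measures the effect of forbidding infeasible evaluations.

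Several tools come from earlier work. With exact restoration and no proximal term, our step is a step along Robinson's normal map [11]. Gradients at shifted points are studied in [12], and shrinking enclosing balls in [13]. The index $\nu$ is related to Michael's paraconvexity [14] and to Cassels' variance measure of nonconvexity [15]. Lemma 5.1 uses the conjugation technique of smooth convex interpolation [16]. Section 6 adapts the chain functions and random rotations of [17, 18] and the smoothed maximum functions of [19].

Section 2 presents the algorithm, and Section 3 the assumptions and the model of computation. Linear convergence is proved in Section 4, and sharpness of the threshold in Section 5. Section 6 contains the two results on the sphere. Examples and conclusions follow in Sections 7 and 8.

## 2 Description of the Algorithm

We study the problem

$$\text{Minimize } f(x)+\psi(x)\quad\text{s. t.}\quad x\in F, \tag{1}$$

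where $F\subset\mathbb R^n$ is nonempty and closed. The function $\psi$ is known, convex, lower semicontinuous and finite on $F$. It may be zero, or the indicator of a closed convex set containing $F$. The function $f$ may be evaluated only on a closed set $Q\supset F$.

We write $|\cdot|$ for the Euclidean norm, $B(x,R)$ for the closed ball, $P(x)$ for any point of $F$ nearest to $x$, and

$$F_\delta=\{x\mid \operatorname{dist}(x,F)\le\delta\},\qquad \operatorname{prox}_{h\psi}(x)=\operatorname*{argmin}_z\Big\{h\psi(z)+\tfrac12|z-x|^2\Big\}.$$

Given $0<\mu<L$, define

$$\kappa=\frac L\mu,\qquad \theta=\frac{\kappa-1}{\kappa+1},\qquad b=\frac{2\sqrt\kappa}{\kappa-1},\qquad\text{so that}\quad \theta^2b^2=1-\theta^2. \tag{2}$$

The algorithm receives $x^0\in\mathbb R^n$, $D>0$ and a restoration parameter $\beta\in[0,b)$. Its constants are

$$t=\frac\beta b,\quad \alpha=(1-t)(1-\theta^2),\quad h=\frac{2(1-t)}{L+\mu},\quad q=\sqrt{1-(1-t)\alpha},\quad R_k=q^kD. \tag{3}$$

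**Algorithm 2.1**

**Step 1. Base point.** In the *plain* version, set $c^k=x^k$. In the *centered* version, let $c^k$ be the center of the smallest ball containing $F\cap B(x^k,R_k)$.

**Step 2. Restoration.** Find $y^k\in Q$ such that

$$|y^k-c^k|\le\beta R_k. \tag{4}$$

**Step 3. Optimization.** Set

$$x^{k+1}=\operatorname{prox}_{h\psi}\big((1-\alpha)c^k+\alpha y^k-h\nabla f(y^k)\big). \tag{5}$$

Each iteration evaluates one gradient, at the restored point. Only the fraction $\alpha$ of the restoration step is retained in (5). In particular, the points $x^k$ may be infeasible even when $Q=F$.

For $\beta\le1$, the natural restoration in the plain version is

$$y^k=x^k+\beta\,(P(x^k)-x^k). \tag{6}$$

It satisfies

$$\operatorname{dist}(y^k,F)\le(1-\beta)\operatorname{dist}(x^k,F),\qquad |y^k-x^k|=\beta\operatorname{dist}(x^k,F). \tag{7}$$

For $\beta>0$, these are the two restoration conditions of [1], with infeasibility measured by distance.

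## 3 Assumptions on the Problem

**A1.** The function $f$ is $\mu$-strongly convex on $\mathbb R^n$, and $\nabla f$ is $L$-Lipschitz.

**A2.** The minimizer $x^*$ of $f+\psi$ over $\mathbb R^n$ belongs to $F$.

**A3.** $|x^0-x^*|\le D$.

Assumption A2 says that the relaxation is exact, so $x^*$ solves (1). The next lemma shows how it arises from a Lagrangian when the multipliers are only estimated.

**Lemma 3.1.** *Let $(x^*,\lambda^*)$ be a KKT pair for minimizing $f_0$ on $F=\{x\in\Omega\mid C(x)=0\}$, where $\Omega$ is closed and convex and $C'$ is $L_1$-Lipschitz on $\Omega$. Let $L_1|\lambda-\lambda^*|\le\eta$, and suppose that*

$$f(x)=f_0(x)+\langle\lambda,C(x)\rangle-\tfrac\eta2|x|^2$$

*satisfies A1. Let $\psi$ be the largest lower semicontinuous convex function that does not exceed $\frac\eta2|x|^2$ on $F$. Then $f+\psi=f_0$ on $F$, and A2 holds with minimizer $x^*$.*

*Proof.* Since $\frac\eta2|x|^2$ is convex, $\psi$ coincides with it on $F$. This gives the first claim. For $x\in F$, Taylor's formula gives $|C'(x^*)(x-x^*)|\le\frac{L_1}2|x-x^*|^2$. By the KKT conditions,

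$$\langle\nabla f(x^*)+\eta x^*,x-x^*\rangle\ge\langle\lambda-\lambda^*,C'(x^*)(x-x^*)\rangle\ge-\tfrac\eta2|x-x^*|^2.$$

Equivalently, $\frac\eta2|x|^2\ge\frac\eta2|x^*|^2-\langle\nabla f(x^*),x-x^*\rangle$ on $F$. The right side is therefore an affine minorant of $\psi$, exact at $x^*$. Hence $-\nabla f(x^*)\in\partial\psi(x^*)$. □

A **$Q$-method** knows $F,Q,\psi,\mu,L,x^0,D$. It chooses evaluation points in $Q$, adaptively and possibly at random, and then returns a point of $\mathbb R^n$. An evaluation supplies the value of $f$ and all the derivatives that exist at the point. Other computations are free. We take a method to be defined, and to respect its budget of evaluations, for every sequence of answers. A **feasible method** is an $F$-method. A method **attains accuracy $\varepsilon$** if, for every $f$ satisfying A1–A3, its output is within $\varepsilon$ of $x^*$ with probability at least $1/2$.

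For comparison, let $Q=\mathbb R^n$. After $k$ steps, the accelerated proximal gradient method has objective error at most $2LD^2/(k+1)^2$ [20, Chapter 10]. By strong convexity, $\lceil4\sqrt\kappa\rceil$ steps halve the bound on the distance to $x^*$. With restarts, accuracy $\varepsilon<D$ costs at most

$$\lceil4\sqrt\kappa\rceil\,\lceil\log_2(D/\varepsilon)\rceil \tag{8}$$

evaluations.

For a random vector $X$, write $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$. We define $\nu(F,Q)$ as the smallest $\nu\ge0$ such that

$$\operatorname{dist}(\mathbb EX,Q)\le\nu\sqrt{\operatorname{Var}X} \tag{9}$$

for every $X$ that takes finitely many values, all in $F$.

We say that $F$ has **reach at least $\rho$** (see [22]) if the following holds. Whenever $y$ is a point of $F$ nearest to $c$ and $0<|c-y|<\rho$, the open ball of radius $\rho$ centered at $y+\rho(c-y)/|c-y|$ does not meet $F$. A sphere of radius at least $\rho$ has this property. Put

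$$\sigma_\rho(R)=\begin{cases}\rho-\sqrt{\rho^2-R^2},&0\le R<\rho,\\ R,&R\ge\rho.\end{cases}$$

**Lemma 3.2.**

*(a) $\nu(F,Q)\le1$, and $\nu(F,Q)=0$ if and only if $\operatorname{conv}F\subset Q$.*

*(b) $\nu(F^N,Q^N)\le\nu(F,Q)$ for all $N$.*

*(c) If $F$ has reach at least $\rho$, $X$ is as in (9), and $\sqrt{\operatorname{Var}X}\le R<\rho$, then $\operatorname{dist}(\mathbb EX,F)\le\sigma_\rho(R)$.*

*Proof.* Some value of $X$ lies within $\sqrt{\operatorname{Var}X}$ of $\mathbb EX$, and the possible means are the points of $\operatorname{conv}F$. This proves (a). Squared distances and variances both add over the $N$ blocks, which proves (b).

For (c), which is a known estimate (compare [23]), let $c=\mathbb EX$ and $d=\operatorname{dist}(c,F)\le R$. If $d>0$, let $o$ be the center of the ball in the definition of reach. Then

$$\rho^2\le\mathbb E|X-o|^2=\operatorname{Var}X+(\rho-d)^2,$$

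so $d\le\sigma_\rho(R)$. □

## 4 Convergence below the Threshold

**Lemma 4.1.** *Assume A1 and A2. If $|c^k-x^*|\le R_k$ and (4) holds, then $|x^{k+1}-x^*|\le R_{k+1}$.*

*Proof.* Put $R=R_k$, $s=h/\alpha=(L+\mu)/(2\mu L)$, and

$$e=c^k-x^*,\quad u=y^k-x^*,\quad g=\nabla f(y^k)-\nabla f(x^*),\quad w=u-sg,\quad d=|w-e|.$$

By A1 and [21, Theorem 2.1.12],

$$(L+\mu)\langle g,u\rangle\ge\mu L|u|^2+|g|^2.$$

Since $(1-\theta^2)s^2=1/(\mu L)$, it follows that

$$|w|^2-\theta^2|u-w|^2=\frac{\mu L|u|^2+|g|^2-(L+\mu)\langle g,u\rangle}{\mu L}\le0.$$

Therefore, by (4) and (2),

$$|w|\le\theta(d+\beta R)=\theta d+t\sqrt{1-\theta^2}\,R.$$

We have $\theta^2+t(1-\theta^2)=1-\alpha$, so the Cauchy–Schwarz inequality gives

$$|w|^2\le(1-\alpha)(d^2+tR^2). \tag{10}$$

The proximal map is nonexpansive, and $x^*=\operatorname{prox}_{h\psi}(x^*-h\nabla f(x^*))$. By (5) and (10),

$$\begin{aligned}|x^{k+1}-x^*|^2&\le|(1-\alpha)e+\alpha w|^2\\&=(1-\alpha)|e|^2+\alpha|w|^2-\alpha(1-\alpha)d^2\\&\le(1-\alpha)(1+\alpha t)R^2\le q^2R^2.\qquad\square\end{aligned}$$

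**Theorem 4.1.** *Assume A1–A3, $0\le\beta<b$, and one of the following conditions.*

*(a) The centered version is used, and $\beta\ge\nu(F,Q)$.*

*(b) The plain version is used with (6), $\beta\le1$, and $Q=F_\delta$ with $\delta\ge(1-\beta)D$.*

*(c) The centered version is used, $F$ has reach at least $\rho>D$, and $Q=F_\delta$ with $\delta\ge\max\{0,\sigma_\rho(D)-\beta D\}$.*

*Then Algorithm 2.1 is well defined and $|x^k-x^*|\le q^kD$ for all $k$. Accuracy $\varepsilon<D$ is attained with at most*

$$\left\lceil\frac{(\kappa+1)^2}{2\kappa\,(1-\beta/b)^2}\,\ln\frac D\varepsilon\right\rceil \tag{11}$$

*gradient evaluations.*

*Proof.* Suppose that $|x^k-x^*|\le R_k$, as is true for $k=0$. By Lemma 4.1, it suffices to show that $|c^k-x^*|\le R_k$ and that Step 2 can be completed.

In case (b), both facts follow from (7) and $\operatorname{dist}(x^k,F)\le R_k\le D$.

In the centered version, $S=F\cap B(x^k,R_k)$ is compact and contains $x^*$. Its smallest enclosing ball has radius at most $R_k$, so $|c^k-x^*|\le R_k$. Moreover, $c^k\in\operatorname{conv}S$, because otherwise its projection onto $\operatorname{conv}S$ would be the center of a smaller enclosing ball. Hence $c^k=\mathbb EX$ for some $X$ with finitely many values in $S$, and $\operatorname{Var}X\le R_k^2$.

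In case (a), inequality (9) now gives $\operatorname{dist}(c^k,Q)\le\beta R_k$.

In case (c), the function $R\mapsto\sigma_\rho(R)-\beta R$ is convex on $[0,D]$ and is at most $\delta$ at both endpoints. By Lemma 3.2(c),

$$\operatorname{dist}(c^k,F)\le\sigma_\rho(R_k)\le\delta+\beta R_k.$$

So again $\operatorname{dist}(c^k,Q)\le\beta R_k$.

Finally, (11) follows from $q^2=1-4\kappa(1-t)^2/(\kappa+1)^2$. □

We have $b>1$ exactly when $\kappa<3+2\sqrt2$. In that range, case (b) with $\beta=1$ and $\delta=0$ gives a linearly convergent feasible method on every closed set.

## 5 Lower Bounds above the Threshold

In all our lower bounds, $\psi$ is zero or an indicator function. We may therefore multiply $f$ by a positive constant and assume that

$$\mu=1-\theta,\qquad L=1+\theta. \tag{12}$$

The next lemma moves the minimizer of $\frac12|x|^2$ to a prescribed point while leaving the function unchanged on a large set. The constant $b$ of Section 4 appears again.

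**Lemma 5.1.** *For every $v\in\mathbb R^n$ there is a function $f_v$ satisfying A1 with the constants (12), such that $\nabla f_v(v)=0$ and $f_v(y)=\frac12|y|^2$ on the open set*

$$Z_v=\big\{y\ \big|\ 4|\langle y,v\rangle|<\theta\,(|y|^2-b^2|v|^2)\big\}. \tag{13}$$

*Proof.* Consider the following affine functions of $p\in\mathbb R^n$:

$$\ell(p)=\frac{1+\theta}{2\theta}\langle p,v\rangle+\frac{\theta b^2}4|v|^2,\qquad \ell_y(p)=\frac12\langle p,y\rangle-\frac\theta4|y|^2\quad(y\in Z_v).$$

Let $M$ be their pointwise supremum. We have $\ell_y(p)\le|p|^2/(4\theta)$, with equality at $p=\theta y$. So $M$ is finite and convex, and

$$G(p)=\frac{|p|^2}{4\theta}+M(p)$$

is strongly convex with modulus $1/(2\theta)$. Its conjugate $G^*$ is convex and has a $2\theta$-Lipschitz gradient. Moreover, $\nabla G^*(x)=p$ if and only if $x\in\partial G(p)$. Thus

$$f_v(x)=G^*(x)+\frac{1-\theta}2|x|^2$$

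satisfies A1.

Let $y\in Z_v$. By (13),

$$\ell(\theta y)\le|\langle y,v\rangle|+\frac{\theta b^2}4|v|^2<\frac\theta4|y|^2=\ell_y(\theta y).$$

So $\ell_y$ attains the supremum at $\theta y$. It follows that $G(\theta y)=\frac\theta2|y|^2$ and $y\in\partial G(\theta y)$. Hence $G^*(y)=\frac\theta2|y|^2$ and $f_v(y)=\frac12|y|^2$.

Now let $\bar p=-(1-\theta)v$. By (13) and (2), every $y\in Z_v$ satisfies

$$\ell_y(\bar p)\le|\langle y,v\rangle|-\frac\theta4|y|^2<-\frac{\theta b^2}4|v|^2=\ell(\bar p).$$

So $\ell$ attains the supremum at $\bar p$, and $\partial G(\bar p)$ contains $(\bar p+(1+\theta)v)/(2\theta)=v$. Therefore $\nabla f_v(v)=\bar p+(1-\theta)v=0$. □

**Lemma 5.2.** *Let $\psi=0$ and $d=\operatorname{dist}(x^0,Q)>bD$. Let $V$ be a random point of $F\cap B(x^0,D)$, and define*

$$\tau=\frac{\theta(d^2-b^2D^2)}{4d},\qquad \pi=\sup_{|u|=1}\mathbb P\big(|\langle u,V-x^0\rangle|\ge\tau\big).$$

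*If a $Q$-method attains accuracy $bD/2$ with $K$ evaluations, then $(K+1)\pi\ge1/2$.*

*Proof.* Translate so that $x^0=0$. The function $f_V$ satisfies A1–A3 with $x^*=V$.

Fix the random choices of the method and run it on $\frac12|x|^2$. This produces points $y^1,\dots,y^K\in Q$ and an output $\hat x$, none of which depends on $V$. With probability at least $1-(K+1)\pi$, each nonzero point $z$ among these satisfies

$$|\langle z,V\rangle|<\tau|z|. \tag{14}$$

Assume that this event occurs. The function $r\mapsto(r^2-b^2D^2)/r$ is increasing for $r>0$, and $|y^i|\ge d$. So (14) implies $y^i\in Z_V$ for every $i$. Since $Z_V$ is open, the method receives the same answers from $f_V$, and again returns $\hat x$.

Suppose that $|\hat x-V|\le bD/2$. Since $V\in Q$, we have $bD<d\le|V|$. Then $\hat x\ne0$, and the angle between $\hat x$ and $V$ is at most $30^\circ$. Thus $\langle\hat x,V\rangle\ge d|\hat x|/2>\tau|\hat x|$, contrary to (14).

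The probability of success, averaged over $V$ and the random choices of the method, is therefore at most $(K+1)\pi$. □

**Theorem 5.1.** *Let $F\subset Q$ be nonempty closed sets, let $\kappa>1$, and put $\nu=\nu(F,Q)$. Consider problems satisfying A1–A3, with feasible set $F^N$ and evaluations confined to $Q^N$.*

*(i) If $\nu<b$, then for all $N,\psi,x^0,D$, the centered Algorithm 2.1 with $\beta=\nu$ attains accuracy $\varepsilon<D$ within the bound (11).*

*(ii) If $\nu>b$, there is $c>0$ with the following property. For $\psi=0$ and all large $N$, there are $x^0$ and $D$ such that every $Q^N$-method needs at least $e^{cN}$ evaluations to attain accuracy $bD/2$.*

*Proof.* Part (i) follows from Lemma 3.2(b) and Theorem 4.1(a).

For (ii), choose $X$ as in (9), with mean $m$ and variance $s^2$, such that $d_0=\operatorname{dist}(m,Q)>bs$. Choose $s_1>s$ with $d_0>bs_1$, and put

$$x^0=(m,\dots,m),\qquad D=s_1\sqrt N.$$

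In Lemma 5.2, we then have $d=d_0\sqrt N>bD$ and $\tau=\tau_0\sqrt N$, where $\tau_0>0$ does not depend on $N$.

Let $Y=(X_1,\dots,X_N)$ consist of independent copies of $X$. By Markov's inequality,

$$\mathbb P(|Y-x^0|\le D)\ge\pi_0:=1-s^2/s_1^2>0.$$

Let $A=\max|X-m|$, and let $u=(u_1,\dots,u_N)$ be a unit vector. The variables $\langle u_i,X_i-m\rangle$ are independent, have mean zero, and are bounded in absolute value by $A|u_i|$. By Hoeffding's inequality,

$$\mathbb P(|\langle u,Y-x^0\rangle|\ge\tau)\le2\exp\big(-\tau_0^2N/(2A^2)\big).$$

Let $V$ be $Y$ conditioned on $|Y-x^0|\le D$. Then $\pi\le2\pi_0^{-1}\exp(-\tau_0^2N/(2A^2))$, and Lemma 5.2 gives the result. □

The next theorem needs no Cartesian powers. We use the bound on spherical caps [24, Lemma 2.2]: if $w$ is uniform on the unit sphere of an $m$-dimensional subspace and $|u|\le1$, then

$$\mathbb P(|\langle u,w\rangle|\ge\tau)\le2e^{-m\tau^2/2}. \tag{15}$$

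**Theorem 5.2.** *Let $\kappa>1$, $\rho>0$, $D>0$ and $\delta\ge0$. Consider problems satisfying A1–A3 with $Q=F_\delta$, and define*

$$\delta^*=\sigma_\rho(D)-bD. \tag{16}$$

*(i) If $\delta>\delta^*$, then on every set $F$ of reach at least $\rho$, Algorithm 2.1 attains accuracy $\varepsilon<D$ within the bound (11), with $\beta=\max\{0,(\sigma_\rho(D)-\delta)/D\}$.*

*(ii) If $\delta<\delta^*$, let $F$ be a sphere of radius $\max\{\rho,D\}$ in $\mathbb R^n$, and let $\psi=0$. There is $c>0$ such that, for all large $n$ and a suitable $x^0$, every $F_\delta$-method needs at least $e^{cn}$ evaluations to attain accuracy $bD/2$.*

*Proof.* In (i), we have $\beta<b$. Apply Theorem 4.1(c) if $D<\rho$, and Theorem 4.1(b) otherwise.

For (ii), put $r=\max\{\rho,D\}$, center the sphere at the origin, and take $x^0=\sqrt{r^2-D^2}\,e_1$. Then

$$\operatorname{dist}(x^0,F_\delta)=\sigma_\rho(D)-\delta>bD.$$

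Let $V=x^0+Dw$, where $w$ is uniform on the unit sphere of $e_1^\perp$. Then $V\in F$. In Lemma 5.2, $\tau$ does not depend on $n$, and (15) gives $\pi\le2\exp(-(n-1)\tau^2/(2D^2))$. □

## 6 Stationary Points and Infeasible Evaluations on the Sphere

In this section, $F$ is the unit sphere of $\mathbb R^n$, $\psi$ is the indicator of $B(0,1)$, $x^0=0$ and $D=1$. The critical tolerance (16) is then $1-b$.

Both theorems use a version of the random rotation argument of [17, 18]. Let $U=(u_1,\dots,u_T)$ be a uniformly random orthonormal system in a subspace of dimension $m>T$, and fix $\tau>0$. Call a point $x$ **$j$-blind** if

$$|\langle u_i,x\rangle|\le\tau|x|\qquad\text{for all } i>j.$$

**Lemma 6.1.** *Let the objective depend on $U$, let $E\subset Q$ be fixed, and let $0\le J<T$. Suppose that, for $0\le j\le J$, the answer at any $j$-blind point $x\in Q$ is given by a fixed function of*

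- *$(j,x,u_1,\dots,u_j)$, if $x\notin E$;*
- *$(j,x,u_1,\dots,u_{j+1})$, if $x\in E$.*

*If a $Q$-method makes at most $K$ evaluations, at most $J$ of them in $E$, then its output is $J$-blind with probability at least*

$$1-2(K+1)\,T\,e^{-(m-T)\tau^2/2}. \tag{17}$$

*Proof.* Fix the random choices of the method. Consider a substitute run in which every answer is given by the functions in the statement, with $j$ equal to the number of earlier evaluations in $E$. Let $z^k$ be the $k$-th point of this run, counting the output as the last point, and let $j_k$ be the corresponding value of $j$.

The event $\{j_k=j\}$, and the point $z^k$ on this event, are determined by $u_1,\dots,u_j$. Given these vectors, each $u_i$ with $i>j$ is uniform on the unit sphere of a subspace of dimension $m-j$. By (15), the probability that $z^k$ is not $j_k$-blind is at most $2Te^{-(m-T)\tau^2/2}$.

So, with probability at least (17), every $z^k$ is $j_k$-blind. In that case the true run coincides with the substitute run, by induction on $k$. □

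We call $x\in F$ an **$\varepsilon$-KKT point** if $|\nabla f(x)+\lambda x|\le\varepsilon$ for some $\lambda\in\mathbb R$. This definition accepts stationary points of every type, including maximizers.

**Theorem 6.1.** *Fix $\kappa>1$ and $\delta\ge0$. Consider the problems on the unit sphere that satisfy A1–A3, (12) and $|\nabla f(x^*)|\le3L$.*

*(i) If $\delta>1-b$, an $F_\delta$-method finds an $\varepsilon$-KKT point with $O(\log(1/\varepsilon))$ evaluations.*

*(ii) A feasible method finds an $\varepsilon$-KKT point with $O(\varepsilon^{-2})$ evaluations.*

*(iii) If $\delta<1-b$, there is $c>0$ with the following property. For all small $\varepsilon$ and all $n\ge n_0(\varepsilon)$, every $F_\delta$-method that finds an $\varepsilon$-KKT point with probability at least $1/2$ on each of these problems needs at least $c\,\varepsilon^{-2}$ evaluations.*

*The constants do not depend on $n$.*

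*Proof.* (i) Use Theorem 4.1(b) with $\beta=\max\{0,1-\delta\}$, and return $x=P(x^k)$. We have $|x-x^*|\le2q^k$ and $\nabla f(x^*)=-\lambda^*x^*$ with $0\le\lambda^*\le3L$. Hence $|\nabla f(x)+\lambda^*x|\le8Lq^k$.

(ii) From any point of $F$, iterate $x^+=P(x-\nabla f(x)/(2L))$. Each step decreases $f$ by at least $\frac L2|x^+-x|^2$, and $0\le f-f(x^*)\le8L$ on $F$. So one of the first $K$ steps has length at most $4/\sqrt K$. The vector $\nabla f(x)+2L(x^+-x)$ is a multiple of $x^+$. The endpoint of that step is therefore a $(12L/\sqrt K)$-KKT point.

(iii) The function of Lemma 5.1 is constant on $F\cap Z_v$. We add a small perturbation whose stationary points on the sphere are hard to find.

*Construction.* Choose $\kappa'\in(1,\kappa)$, with associated constants $\theta'$ and $b'$, and $a\in(1,3/2]$, such that $ab'<1-\delta$. Let $u_1,\dots,u_{T+1}$ be a uniformly random orthonormal system in $e_1^\perp$. Put $v=au_{T+1}$, and let $f_v$ and $Z_v$ be given by Lemma 5.1 for $\kappa'$.

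Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. With $s_0=1$, define

$$\varphi(s)=\sum_{i=1}^T\Psi(s_{i-1})(2+\arctan s_i),\qquad s\in\mathbb R^T.$$

The gradient and the tridiagonal Hessian of $\varphi$ have uniformly bounded entries. So there is an absolute constant $c_1$ such that

$$0\le\varphi\le4T,\qquad|\nabla\varphi|\le c_1\sqrt T,\qquad|\nabla^2\varphi|\le c_1,\qquad \partial_j\varphi(s)\ge\frac{\Psi(s_{j-1})}{1+s_j^2}. \tag{18}$$

Put $R=\max\{12,32c_1\}\sqrt T$, $s_i(x)=R\langle u_i,x\rangle$ for $1\le i\le T$, and

$$W(x)=\frac1{32}+\frac{\varphi(s(x))}{R^2}.$$

Then $1/32\le W\le1/16$, $|\nabla W|\le1/32$, $|\nabla^2W|\le c_1$ and $\nabla W\perp e_1$.

Fix a smooth function $\chi$ with compact support such that $\chi(\xi)=\xi$ on $[-2,2]$. Write $\xi=\langle e_1,x\rangle$, and define

$$H(x)=\chi(\xi)W(x),\qquad f=f_v+\zeta H.$$

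The gradient and Hessian of $H$ are bounded by absolute constants. We can thus fix $\zeta>0$, independent of $T$ and $n$, so that

$$\zeta|\nabla^2H|\le\theta-\theta',\qquad\zeta|\nabla H|<\mu(a-1).$$

Then $f$ satisfies A1. Its unconstrained minimizer $\bar x$ satisfies $|\bar x-v|\le|\nabla f(v)|/\mu<a-1$, so $1<|\bar x|<2$. Hence the minimizer $x^*$ over the unit ball lies on $F$, and $|\nabla f(x^*)|\le L|x^*-\bar x|\le3L$. The problem belongs to the stated class.

*Information.* Choose $\tau>0$ such that

$$2R\tau<\tfrac12,\qquad 8a\tau<\theta'\big((1-\delta)^2-(ab')^2\big).$$

Let $x\in F_\delta$ be $j$-blind, with $j\le T-1$. Since $1-\delta\le|x|\le2$, we have $x\in Z_v$ and $|s_i(x)|<1/2$ for $j<i\le T$. Near $x$, therefore, $f_v=\frac12|\cdot|^2$ and the terms of $\varphi$ with index larger than $j+1$ vanish.

Lemma 6.1 applies to this system of $T+1$ vectors, with $E=Q$ and $J=T-1$. Consider a method with at most $T-1$ evaluations, whose output $x$ we may assume to lie in $F$. If $n$ is large, then with probability greater than $1/2$,

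$$x\in Z_v\qquad\text{and}\qquad s_T(x)<1. \tag{19}$$

*Failure of stationarity.* Let $x\in F$ satisfy (19). Then $\nabla f_v(x)=x$ is normal to the sphere, and $\nabla H=We_1+\xi\nabla W$. We exhibit $w\perp x$ with $|w|\le1$ and $\langle\nabla H,w\rangle\ge1/(64R)$.

If $|\xi|\le1/2$, take $w=e_1-\xi x$. Then

$$\langle\nabla H,w\rangle=(1-\xi^2)W-\xi^2\langle\nabla W,x\rangle\ge\frac3{128}-\frac1{128}=\frac1{64}.$$

If $|\xi|>1/2$, let $j\ge1$ be the first index with $s_j<1$, and take $w=\xi u_j-\langle u_j,x\rangle e_1$. Since $\Psi(s_{j-1})=1$, (18) gives

$$R\,\langle\nabla H,w\rangle\ge\frac{\xi^2}{1+s_j^2}-Ws_j.$$

The right side is at least $1/8-1/16$ if $-1\le s_j<1$, and at least $1/32$ if $s_j<-1$.

In all cases, $|\nabla f(x)+\lambda x|\ge\zeta/(64R)$ for every $\lambda$. This exceeds $\varepsilon$ when $T=\lfloor c_2\varepsilon^{-2}\rfloor$ and $c_2>0$ is small enough. Averaging over $U$, we find a problem on which the method succeeds with probability less than $1/2$. □

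The preceding results show that some infeasible evaluations are necessary. We now show that their number must be of the same order as the whole cost (8) of the accelerated method at fixed accuracy.

**Theorem 6.2.** *There are absolute constants $\kappa_0,c>0$ with the following property. For each $\kappa\ge\kappa_0$ there is $c'>0$ such that, for all large $n$, no $\mathbb R^n$-method attains accuracy $1/2$ on the unit sphere with at most $c\sqrt\kappa$ evaluations in $E=\{x\mid|x|<1/2\}$ and at most $e^{c'n}$ evaluations in total.*

*Proof.* Let $T$ be the largest integer with $1+8192T^2\le\kappa$, and take $\kappa_0$ so large that $T\ge1024$. Let $u_1,\dots,u_T$ be a uniformly random orthonormal system in $\mathbb R^n$. Define

$$\bar u=\frac1{\sqrt T}\sum_{i=1}^Tu_i,\qquad\gamma=\frac1{8T^{3/2}},\qquad S=\operatorname{conv}\big(B(0,\tfrac18)\cup\{2\bar u\}\big),$$

$$g(z)=\max\Big\{16\operatorname{dist}(z,S)-1,\ \max_{1\le i\le T}\big(-\langle u_i,z\rangle-i\gamma\big)\Big\},$$

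$$\tilde g(x)=\min_z\Big\{g(z)+\frac{64}\gamma|z-x|^2\Big\},\qquad f(x)=\tilde g(x)+\frac{|x|^2}{16\sqrt T}.$$

The function $g$ is convex and 16-Lipschitz. So its Moreau envelope $\tilde g$ is convex, has a $(128/\gamma)$-Lipschitz gradient, and satisfies $g-\gamma\le\tilde g\le g$. The minimizing $z$ lies in $B(x,\gamma/8)$. The condition number of $f$ is at most $1+8192T^2$, so a fixed multiple of $f$ satisfies A1.

*Location of the solution.* Bounding the maximum of the affine pieces from below by their average, we obtain

$$\sqrt T f(x)\ge-\langle\bar u,x\rangle-\tfrac18\qquad\text{for all }x.$$

For $r\in\{1,2\}$ we have $r\bar u\in S$, so $\sqrt Tf(r\bar u)\le-r+r^2/16$.

The case $r=2$ shows that the unconstrained minimizer lies outside the unit ball, so A2 holds. The case $r=1$ gives $\langle\bar u,x^*\rangle\ge13/16$. Consequently,

$$|x-x^*|\le\tfrac12\quad\Longrightarrow\quad\langle\bar u,x\rangle\ge\tfrac5{16}>\tfrac1{16}|x|. \tag{20}$$

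*Information.* Put $\tau=\gamma/4$ and $J=\lfloor T/1024\rfloor$. If $x$ is $j$-blind with $j\le J$, then

$$\langle\bar u,x\rangle\le\Big(\sqrt{j/T}+\tau\sqrt T\Big)|x|\le\Big(\frac1{32}+\frac1{32T}\Big)|x|. \tag{21}$$

The answer at $x$ is determined by the values of $g$ on $B(x,\gamma/4)$. Let $z$ belong to this ball. If $|z|\ge1/8$, then (21) gives

$$\langle\bar u,z\rangle\le\Big(\frac1{32}+\frac1{32T}+4\gamma\Big)|z|\le\frac{|z|}{16}.$$

In that case $\langle z/|z|,p\rangle\le1/8$ for all $p\in S$, so the projection of $z$ onto $S$ is $z/(8|z|)$. Thus $\operatorname{dist}(z,S)=\max\{0,|z|-1/8\}$ throughout $B(x,\gamma/4)$.

If $x\notin E$, then $|z|\ge1/4$. The first piece of $g$ equals $16|z|-3>|z|$ and dominates the others. The answer does not depend on $U$.

If $x\in E$, then $|\langle u_i,z\rangle|\le3\gamma/8$ for $i>j$. The affine piece of index $j+1$ dominates all later ones. The answer depends only on $x$ and $u_1,\dots,u_{j+1}$.

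By Lemma 6.1, a method with at most $J$ evaluations in $E$ and at most $e^{\tau^2n/4}$ in total returns a $J$-blind point with probability greater than $1/2$, provided that $n$ is large. By (20) and (21), that point is not within $1/2$ of $x^*$. Since $J\ge c\sqrt\kappa$ for an absolute constant $c>0$, the theorem follows. □

## 7 Some Examples

For feasible methods, put $\nu=\nu(F,F)$. By Lemma 3.2(a), $\nu>0$ exactly when $F$ is not convex. Solving $b=\nu$, we see that the transition in Theorem 5.1 then occurs at

$$\kappa^*(F)=\left(\frac{1+\sqrt{1+\nu^2}}{\nu}\right)^2. \tag{22}$$

**Manifolds and disconnected sets.** A nonempty closed set $F\subset\mathbb R^n$ is called $a$-paraconvex if, for every open ball $B$ of radius $r$ that meets $F$, each point of $\operatorname{conv}(B\cap F)$ is within $ar$ of $F$. By Michael's theorem [14], such a set is a retract of $\mathbb R^n$ when $a<1$, and hence is contractible.

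A random point of $B$ has variance at most $r^2$, so (9) shows that $F$ is $\nu$-paraconvex. Therefore every noncontractible closed set has

$$\nu=1,\qquad\kappa^*(F)=3+2\sqrt2\approx5.83.$$

This covers all disconnected closed sets, such as $\{-1,1\}$, and all compact manifolds of positive dimension without boundary, such as spheres and Stiefel manifolds.

**Complementarity constraints.** The Fischer–Burmeister constraint considered in [1] defines the set $F=\{x\in\mathbb R^2\mid x\ge0,\ x_1x_2=0\}$. If $X\in F$ has mean $(m_1,m_2)$, then $\operatorname{Cov}(X_1,X_2)=-m_1m_2$. Hence

$$\operatorname{Var}X=\operatorname{Var}(X_1+X_2)+2m_1m_2\ge2\min\{m_1,m_2\}^2=2\operatorname{dist}(\mathbb EX,F)^2.$$

Equality holds when $X$ is uniform on $\{(1,0),(0,1)\}$, so $\nu=1/\sqrt2$. For methods that satisfy $N$ complementarity conditions exactly at every evaluation, the transition therefore occurs at

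$$\kappa^*(F)=5+2\sqrt6\approx9.90.$$

**Curvature and distance to the solution.** The critical tolerance (16) is positive exactly when

$$\kappa>3+2\sqrt2\qquad\text{and}\qquad\frac D\rho>\frac{2b}{1+b^2}=\frac{4\sqrt\kappa\,(\kappa-1)}{(\kappa+1)^2}.$$

For large $\kappa$, the last expression is close to $4/\sqrt\kappa$. In the worst case, then, infeasible evaluations become indispensable when the product of curvature and distance to the solution exceeds about $4/\sqrt\kappa$. Below that level, feasible evaluations suffice for linear convergence.

## 8 Final Remarks

For problems satisfying A1–A3, the results give a precise form to the motivation of [1].

1. The weakness of feasible methods on curved sets is a lack of information. Above the threshold, better retractions, higher derivatives and randomization cannot remove it.
2. The worst-case tolerance is given by (16). It may be dropped altogether near the solution if the reach is positive.
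3. Over-restoring has an exact meaning. The fraction $\beta$ in (6) is safe on every closed set when $\beta<b$. When $b<\beta\le1$, all restored points for the unit sphere lie in $F_{1-\beta}$. Theorems 5.2 and 6.1 then apply to every method that evaluates the objective only at such points.

The upper bounds concern Algorithm 2.1, and we make no claim about the rate of the trust-region algorithm of [1]. They count evaluations of $f$ only. The plain version is inexpensive when $P$ and $\operatorname{prox}_{h\psi}$ are, but these maps and the centering step can be hard to compute for general sets.

We have not treated the boundary cases $\nu=b$ and $\delta=\delta^*$. We also do not know the best dependence on $\kappa$ below the threshold, where (11) is of order $\kappa$ for fixed $\beta/b$ and the unrestricted bound (8) is of order $\sqrt\kappa$.
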